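# The complexity of exact epistemic synthesis: a dichotomy for positive specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epistemic protocol specification consists of a multi-agent protocol with holes, and a formula about knowledge and time that the completed protocol must satisfy. Filling the holes is NP-hard in general, which has motivated the study of approximations. This paper classifies the exact problem. We fix a specification in the positive fragment of CTL\*K, use the observational semantics of knowledge, and take an explicitly listed environment as input. Synthesis is in PTIME if the specification never requires a symmetry of order $p$ to be broken, where $p$ is a prime computed from the specification. Otherwise it is NP-complete. The condition is decidable, and there are corresponding dichotomies for finding the best implementation under weights or priorities. Unless P = NP, no such dichotomy holds once knowledge may be negated.

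## 1 Introduction

In a knowledge-based program [FHMV97], agents choose their actions by testing what they know. To run the program, one must replace each test by a condition on the agent's local state. This is difficult, because the replacements determine the runs and the runs determine what is known. Implementations may fail to exist, and deciding whether they do is NP-hard.

Sound local propositions [EMM98] require only that each local condition *imply* the corresponding knowledge. An implementation then always exists, and the problem becomes that of finding a good one, whose conditions hold as often as possible. Huang and van der Meyden [HM16] approach this problem by evaluating knowledge in approximations of the system under construction. They fix a specification with positive knowledge conditions, measure complexity in the size of the environment, and sort nine approximation schemes into tractable and intractable ones.

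Their analysis raises a prior question: for which specifications is approximation necessary? Individual hard specifications do not answer it. Nor is it evident that it has a simple answer. A positive formula may nest knowledge, branching and liveness, so a violation can involve arbitrarily many local decisions along infinite runs.

We answer the question for the whole positive fragment of CTL\*K, in the observational, explicit state model of [HM16]. The deciding factor is symmetry breaking. Suppose that some environment has a symmetry of large prime order $p$ and has implementations, but none of them is symmetric. Then synthesis is NP-complete. If there is no such environment, synthesis is in PTIME on *all* environments. One can decide which case holds. The same criterion, applied to optimal implementations, classifies the optimization problem.

The proof rests on the dichotomy theorems for finite-domain constraint satisfaction. The work lies in connecting them to synthesis. We represent a specification by a finite constraint language that introduces no hardness of its own, although it must express liveness and has variables that the agents do not control.

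A second result marks a limit. With negated knowledge, every problem in NP is polynomial-time Turing equivalent to synthesis for a fixed specification, even without temporal operators.

Section 2 gives the model, and Section 3 states the dichotomy with examples. Section 4 proves hardness, and Sections 5 and 6 prove tractability and decidability. Section 7 treats negated knowledge. Sections 8 and 9 discuss related work and open problems.

## 2 Knowledge, Time and Protocol Specifications

We use the model of [HM16]. Fix a finite set of agents and a finite set $\mathit{Prop}$ of propositions. Each agent $i$ has local propositions $\mathit{Prop}_i\subseteq \mathit{Prop}$, a finite set of actions including $\mathbf{skip}$, and a finite set $\mathit{Var}_i$ of *template variables*. The sets $\mathit{Var}_i$ are disjoint, with union $\mathit{Var}$. A *joint action* selects an action for each agent. It is *proper* unless all agents skip.

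An *environment* $E=\langle S,I,\delta,\{O_i\},\pi\rangle$ consists of:

1. a finite set $S$ of states and a set $I\subseteq S$ of initial states (both may be empty);
2. a nonempty set $\delta(s,a)$ of successors for each state $s$ and joint action $a$, equal to $\{s\}$ when all agents skip;
3. an observation function $O_i$ on $S$ for each agent, where we write $s\sim_i t$ for $O_i(s)=O_i(t)$;
4. a labelling $\pi:S\to 2^{\mathit{Prop}}$ such that $\pi(s)\cap \mathit{Prop}_i$ depends only on $O_i(s)$.

A *protocol template* for agent $i$ has the form
$$\mathbf{do}\ \ g_1\to a_1\ []\ \dots\ []\ g_k\to a_k\ \ \mathbf{od},$$
where the guards are boolean formulas over $\mathit{Prop}_i\cup \mathit{Var}_i$. The actions with true guards are enabled. If there are none, $\mathbf{skip}$ is enabled.

A *site* of $E$ is a pair $(i,o)$ with $o\in O_i(S)$. A *substitution* $\theta$ assigns to each site $(i,o)$ the subset of $\mathit{Var}_i$ that is true there. This is the tabular form of the substitutions of [HM16]. The *letter* of a state $s$ is $\pi(s)\cup\bigcup_i\theta(i,O_i(s))$, and it determines the enabled joint actions. Let $E^\theta$ be the graph on $S$ with these letters and with edges from $s$ to $\delta(s,a)$ for each enabled $a$. The *runs* are its infinite paths from $I$, and a *point* is a run together with a time.

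Formulas of CTL\*K over $\mathit{Prop}\cup\mathit{Var}$ are evaluated at points. The temporal operators $X,U,R,F,G$ have their usual meaning. The formula $A\psi$ holds if $\psi$ holds now on all runs that agree with the present one so far. The formula $K_i\psi$ holds if $\psi$ holds at all points where $i$ makes its present observation.

A formula is *positive* if it is built from literals and truth constants using $\wedge,\vee,X,U,R,A$ and $K_i$. Up to equivalence, this includes LTL, universal CTL\* and the language CTLK$^+$ of [HM16].

A *specification* $\mathcal S$ consists of a template for each agent, a formula $\varphi$, and a set $\mathit{Rew}\subseteq\mathit{Var}$ of *rewarded* variables. It is positive if $\varphi$ is. An *implementation* in $E$ is a substitution under which $\varphi$ holds at the start of every run. We write $\mathrm{Sol}(E)$ for the set of implementations.

A *weighting* $w$ gives a natural number $w(x,v)$, written in unary, for each site $v=(i,o)$ and each $x\in\mathit{Rew}\cap\mathit{Var}_i$. The weight of $\theta$ is the sum of the $w(x,v)$ with $x\in\theta(v)$. An implementation is *optimal* if no implementation has larger weight. When $\mathit{Rew}=\emptyset$, all implementations are optimal.

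The motivating case is a *sound local proposition specification*. Here $\varphi=\bigwedge_x AG(x\Rightarrow\kappa(x))$, where $\kappa(x)$ has the form $K_i\psi$ for $x\in\mathit{Var}_i$. It is positive when the $\kappa(x)$ are, and the weights express how much we value acting on each piece of knowledge.

Throughout, $\mathcal S$ is fixed and $E$ is listed explicitly. Model checking a given substitution then takes polynomial time, so the decision problems below are in NP.

## 3 A Symmetry Criterion

An *automorphism* of $E$ is a permutation $\sigma$ of $S$ that preserves $I$, $\pi$, each relation $\sim_i$ and the transitions of each joint action. It permutes the sites of each agent. It is an automorphism of $(E,w)$ if it also preserves $w$. A substitution is *$\sigma$-invariant* if $\theta\circ\sigma=\theta$.

Call $\mathcal S$ **$p$-symmetric** if the following holds. Whenever $E$ has an implementation and $\sigma$ is an automorphism of $(E,w)$ with $\sigma^p=\mathrm{id}$, some optimal implementation is $\sigma$-invariant.

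Let $k_i$ be the number of subformulas $K_i\psi$ of $\varphi$, and put
$$N(\mathcal S)=\sum_i 2^{|\mathit{Prop}_i|+|\mathit{Var}_i|+k_i}.$$

**Theorem 1.** *Let $\mathcal S$ be a positive specification and let $p>N(\mathcal S)$ be prime.*

1. *If $\mathcal S$ is $p$-symmetric, there is a polynomial-time algorithm that, given $(E,w)$, returns an optimal implementation or reports that none exists.*
2. *Otherwise it is NP-complete to decide, given $(E,w)$ and $k$, whether there is an implementation of weight at least $k$. If $\mathit{Rew}=\emptyset$, it is NP-complete to decide whether there is an implementation.*
3. *Given $\mathcal S$ and $p$, it is decidable whether $\mathcal S$ is $p$-symmetric.*

**Example 1.** Let a single agent have the template $\mathbf{do}\ x\to a\ []\ \neg x\to b\ \mathbf{od}$, with $\varphi=G\neg\mathit{bad}$ and $\mathit{Rew}=\emptyset$. Build an environment with one component for each $j\in\mathbb Z_p$. This component presents the observations $j,j+1,\dots,j+p-1$ in turn, and then enters a bad state exactly if the same action was taken every time. The implementations are the substitutions that are not constant on $\mathbb Z_p$. None is invariant under rotation, so synthesis is NP-complete. ∎

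**Example 2.** Each agent has one rewarded variable $x_i$, read as "transmit", which does not affect the transitions. Take the sound local proposition specification with
$$\kappa(x_i)=K_i\bigwedge_{j\ne i}(\mathit{near}_{ij}\Rightarrow AG\,\neg x_j).$$
Its implementations are the independent sets of a graph on the sites, whose edges join sites of different agents.

With two agents, write an implementation as a pair $(V_1,V_2)$ of sets of sites. If $(V_1,V_2)$ and $(V_1',V_2')$ are optimal, then $(V_1\cap V_1',V_2\cup V_2')$ and $(V_1\cup V_1',V_2\cap V_2')$ are implementations with the same total weight, so both are optimal. Combining the $p$ rotations of an optimal implementation by the first operation gives an invariant one. Optimal synthesis is therefore in PTIME.

With three agents, take initial states $s_k$ for $k\in\mathbb Z_{3p}$, with only self-loops, and read agent names modulo 3. At $s_k$, agent $k$ observes $k$, agent $k+1$ observes $k+1$, and only $\mathit{near}_{k,k+1}$ holds. The sites $(k,k)$ have weight 1, and all other observations are distinct and have weight 0. The weighted sites form a cycle of length $3p$, so the optimum is $\lfloor 3p/2\rfloor$. An implementation invariant under rotation by 3 has weight at most $p$. Optimal synthesis is therefore NP-hard. ∎

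The ordered semantics of [HM16] lets the programmer order the knowledge conditions. An exact counterpart is *priority synthesis*. The input is $E$ together with a list of pairs $(x,v)$, where $x$ and the site $v$ belong to the same agent. The task is to find an implementation whose truth values on the list are lexicographically greatest. If all pairs are listed, the result is maximal in the pointwise order, which is the goal proposed in [HM16, Section 4].

**Corollary 2.** *For each positive specification, priority synthesis is in PTIME or is NP-hard under Turing reductions, according to a decidable condition.*

*Proof.* Form $\mathcal S^+$, with no rewarded variables, by adding for each $x\in\mathit{Var}_i$ a proposition $r_x$ local to $i$ and a conjunct $G(\neg r_x\vee x)$. An environment for $\mathcal S^+$ amounts to an environment for $\mathcal S$ with a set $U$ of pairs. It has an implementation iff $\mathcal S$ has one making all of $U$ true, because values at unreachable sites can be changed freely.

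Apply Theorem 1 to $\mathcal S^+$. In the tractable case, scan the list and add each pair to $U$ if an implementation still exists. In the hard case, one call to priority synthesis with the list $U$ solves an NP-complete problem. ∎

The tractable side of Theorem 1 cannot be much simpler than that of constraint satisfaction. Consider one agent whose variables encode an element of a finite domain and do not affect its actions. A positive formula can say that wherever a proposition $r_R$ holds, the next $k$ values belong to the $k$-ary relation $R$. Thus every fixed finite-domain constraint satisfaction problem is equivalent to a synthesis problem of our kind.

## 4 Hardness from Symmetry Breaking

### Constraint languages

A *valued language* $\Gamma$ on a finite domain is a finite set of relations and rational cost functions. An *instance* applies these to variables. The task is to satisfy the relational constraints while minimizing the sum of the cost terms.

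An operation $f$ of arity $p$ is *cyclic* if $f(d_1,\dots,d_p)=f(d_2,\dots,d_p,d_1)$. Our cost functions are unary. In this case, a *cyclic fractional polymorphism* of arity $p$ is a probability distribution on cyclic operations of arity $p$ that preserve all relations of $\Gamma$, such that
$$\mathbb E_f\big[c(f(d_1,\dots,d_p))\big]\le\frac1p\sum_{j=1}^p c(d_j) \tag{1}$$
for every cost function $c$ and all $d_1,\dots,d_p$. We use the following known result.

**Theorem A.** *If $\Gamma$ has a cyclic fractional polymorphism of some arity at least 2, its instances can be solved optimally in polynomial time. If it has none of arity $p$, for a prime $p$ larger than its domain, then deciding whether an instance has a solution within a given cost is NP-hard.*

This combines the dichotomy of Bulatov [Bul17] and Zhuk [Zhu20], the cyclic terms theorem [BK12], and their extensions to valued languages [KO15, KKR17]. See [BSL24, Section 7] for the passage from cores to arbitrary languages.

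### Removing knowledge

The first step is the familiar replacement of positive knowledge by local propositions [EMM98, MW05].

**Lemma 3.** *It suffices to prove Theorem 1 for specifications without knowledge operators.*

*Proof.* For each subformula $K_i\psi$, give agent $i$ a new unrewarded variable $y_{i,\psi}$. Let $\chi^\flat$ be obtained from $\chi$ by replacing its outermost knowledge subformulas by their variables. Define $\mathcal S^\flat$ using the old templates and the formula
$$\varphi^\flat\wedge\bigwedge_{K_i\psi}G(\neg y_{i,\psi}\vee\psi^\flat).$$

In an implementation of $\mathcal S^\flat$, the formula $\chi^\flat$ implies $\chi$ at every point, for every subformula $\chi$ of $\varphi$. This follows by induction, using locality of $y_{i,\psi}$ in the case of $K_i\psi$ and monotonicity in the other cases. So implementations of $\mathcal S^\flat$ restrict to implementations of $\mathcal S$.

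Conversely, an implementation of $\mathcal S$ extends to one of $\mathcal S^\flat$: make $y_{i,\psi}$ true at $(i,o)$ exactly when $\psi$ holds at all points with that observation. Both restriction and this extension preserve weight and $\sigma$-invariance. Hence the two specifications have the same optima, and one is $p$-symmetric iff the other is. Finally, $N(\mathcal S^\flat)=N(\mathcal S)$. ∎

Until the end of Section 6, $\varphi$ is positive and has no knowledge operators.

The *sort* of the site $(i,O_i(s))$ is $(i,\pi(s)\cap\mathit{Prop}_i)$. A *value* of sort $(i,\ell)$, for $\ell\subseteq\mathit{Prop}_i$, is a triple $(i,\ell,Y)$ with $Y\subseteq\mathit{Var}_i$. Let $D$ be the set of values, so $|D|=N(\mathcal S)$. We regard substitutions as sort-preserving maps from sites to $D$, which makes $\mathrm{Sol}(E)$ a relation over $D$. For $x\in\mathit{Rew}$, let $c_x(i,\ell,Y)$ be 0 if $x\in Y$ and 1 otherwise.

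**Lemma 4 (Gluing).** *Let $h_j$ be a sort-preserving map from the sites of $E_j$ to a common set of sorted variables, for $j=1,\dots,n$. One can construct in polynomial time an environment whose sites are the variables in the images of these maps, and whose implementations are the $\theta$ with $\theta\circ h_j\in\mathrm{Sol}(E_j)$ for all $j$.*

*Proof.* Take the disjoint union of the $E_j$, and let agent $i$ observe $h_j(i,O_i(s))$ at a state $s$ of $E_j$. Local propositions remain local because sorts are preserved. In the absence of knowledge operators, truth in one component is independent of the others. ∎

### The reduction

Say that an instance *represents* $(E,w)$ if:

- its variables include the sites of $E$;
- the restrictions of its solutions to the sites are exactly the members of $\mathrm{Sol}(E)$;
- its cost terms consist of $w(x,v)$ copies of $c_x(v)$ for each $(x,v)$.

Minimizing cost then amounts to maximizing weight.

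**Lemma 5.** *Suppose that $\Gamma$ has a cyclic fractional polymorphism of arity $p$, and that an instance of $\Gamma$ represents $(E,w)$, where $\mathrm{Sol}(E)\neq\emptyset$. Then every automorphism $\sigma$ of $(E,w)$ with $\sigma^p=\mathrm{id}$ fixes an optimal implementation.*

*Proof.* If $\theta$ is optimal, so are $\theta\circ\sigma,\dots,\theta\circ\sigma^{p-1}$. Extend these $p$ implementations to solutions of the instance. By (1), some operation $f$ in the support combines them into an optimal solution. Its value at a site $v$ is $f(\theta(v),\theta(\sigma v),\dots,\theta(\sigma^{p-1}v))$. Since $f$ is cyclic, its value at $\sigma v$ is the same. ∎

*Proof of Theorem 1(2).* Let $(E,w,\sigma)$ witness that $\mathcal S$ is not $p$-symmetric. Let $\Gamma_E$ consist of the relation $\mathrm{Sol}(E)$ and the functions $c_x$. An instance with one relational constraint represents $(E,w)$. By Lemma 5 and Theorem A, $\Gamma_E$ is NP-hard.

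We reduce $\Gamma_E$ to synthesis. An instance that uses some variable at two different sorts is unsatisfiable, and we map it to a fixed negative instance. For the threshold problem, any unattainable threshold provides one. For the existence problem with $\mathit{Rew}=\emptyset$, use $E$ with each $\sigma$-orbit of sites identified.

For any other instance, use Lemma 4 to glue one copy of $E$ for each relational constraint. Variables in no relational constraint can be optimized separately. A term $c_x(v)$ is constant if $x$ and $v$ belong to different agents. The multiplicities of the remaining terms define a weighting for which cost equals a computable constant minus weight. ∎

## 5 A Family of Tests

We next express correctness in $E$ as the conjunction of a family of tree-shaped tests. The family is infinite, but a small grammar generates it.

A violation of a universal formula is witnessed by a tree of lassos [CJLV02]. Such a tree is not an environment, since it lacks successors for the actions it does not use. This matters because $p$-symmetry says something only about environments. We must therefore complete each tree without excluding any correct implementation.

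We use standard facts about monadic second-order logic (MSO); see [Tho97]. On finite trees, MSO formulas translate effectively into deterministic bottom-up automata. On infinite binary trees, they translate into parity automata, satisfiability is decidable, and a satisfiable formula has a computable model with finitely many distinct subtrees.

### Automata for violations

A *nested automaton* has a finite set $Q$ of states, some of them accepting, each with a level in $\{1,\dots,m\}$. Its transitions have the form $(q,c,H,q')$, where $c$ is a letter, $q'$ has the level of $q$, and $H$ is a set of states of lower level.

In a graph labelled by letters, $q$ *fires* at $s$ if there are an infinite path $s=s_0s_1\dots$ and transitions $(q_k,c_k,H_k,q_{k+1})$ with $q_0=q$, such that:

- $c_k$ is the letter of $s_k$;
- every member of $H_k$ fires at $s_k$;
- infinitely many $q_k$ are accepting.

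The *profile* of $s$ is the set of states that fire there. It is invariant under bisimulation.

We can construct a nested automaton with a state $q_\varphi$ that fires exactly where some path violates $\varphi$. Indeed, $\neg\varphi$ is equivalent to an LTL formula in literals and formulas $\neg A\psi$, with the latter occurring only positively. Treat them as fresh atoms and take a Büchi automaton with one initial state [VW94]. On each transition, replace the true fresh atoms by the set $H$ of their inductively constructed states $q_\psi$, which are given lower levels. By positivity, false fresh atoms need not be checked.

Fix this automaton. Then $\theta\in\mathrm{Sol}(E)$ iff $q_\varphi$ fires at no initial state of $E^\theta$. Firing is MSO-definable, by induction on level, because it is a Büchi condition on the product of the graph with $Q$.

### Completing a counterexample

A *stub* is an environment with a single initial state, its *root*, in which every agent observes the whole state.

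**Lemma 6.** *One can compute from $\mathcal S$ a finite set of stubs with the following property. Given $E$ and $s\in S$, one can select in polynomial time a stub $B(s)$ from the set such that, for every substitution $\theta$ for $E$, some substitution for $B(s)$ gives its root the profile that $s$ has in $E^\theta$.*

*Proof.* Consider finitely branching trees with nodes labelled by subsets of $\mathit{Prop}$ and edges labelled by proper joint actions, in which each node has a child for each such action. Adding skip loops and letting agents observe the node makes such a tree a possibly infinite environment. Encode it as a binary tree by first child and next sibling.

For $T\subseteq 2^Q$, there is an MSO formula $\Theta_T$ describing such a tree together with one substitution for each $t\in T$ that gives the root profile $t$. For each satisfiable $\Theta_T$, compute a model with finitely many distinct subtrees. Identify nodes whose subtrees, including the substitutions, are isomorphic. The quotient is a stub $B_T$. The quotient map is a bisimulation under each of the substitutions, so $B_T$ realizes every profile in $T$.

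Given $(E,s)$, unfold $E$ from $s$ along proper actions. Let $T(s)$ be the set of root profiles realized by arbitrary substitutions on this tree. Pulling back $\theta$ shows that $T(s)$ contains the profile of $s$ in $E^\theta$. The tree itself shows that $\Theta_{T(s)}$ is satisfiable. Put $B(s)=B_{T(s)}$.

It remains to compute $T(s)$. Each condition $t\in T(s)$ is a fixed MSO property of the unfolding, whose binary encoding is generated by a graph of size $O(|E|)$. It is therefore decided by a parity game of polynomial size with a fixed number of priorities, which takes polynomial time. ∎

### Terms and tests

*Terms* are built from the following finite alphabet:

- a constant for each stub of Lemma 6, and a constant $\mathsf{back}$;
- a binary symbol $+$;
- symbols $\mathsf{node}_\lambda$ and $\mathsf{loop}_\lambda$ for $\lambda\subseteq\mathit{Prop}$, each with one argument for every proper joint action.

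Occurrences of $\mathsf{node}$ and $\mathsf{loop}$ are called *vertices*. A term is *closed* if each $\mathsf{back}$ lies below a $\mathsf{loop}$.

A closed term $\tau$ defines an environment $E_\tau$. Its states are the vertices, labelled by their subscripts, together with a separate copy of each stub occurrence. Each subterm denotes a nonempty set of states. A vertex denotes itself, a stub denotes its root, $\mathsf{back}$ denotes the nearest $\mathsf{loop}$ above it, and $+$ denotes union. The $a$-successors of a vertex are the states denoted by its $a$-argument. Every state has its skip loop, the initial states are those denoted by $\tau$, and every agent observes the whole state.

The sites at vertices are called *ports*. Let $R_\tau$ be the projection of $\mathrm{Sol}(E_\tau)$ onto the ports.

Given $E$, define a grammar with nonterminals $[W,b]$, where $W$ is $I$ or one of the sets $\delta(s,a)$, and $b\in S\cup\{\bot\}$. The start symbol is $[I,\bot]$. There is a production $[W,b]\to[W,b]+[W,b]$, and for each $s\in W$ there are productions
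$$
\begin{aligned}
[W,b]&\to B(s),\\
[W,b]&\to\mathsf{back}\quad\text{if }s=b,\\
[W,b]&\to\mathsf{node}_{\pi(s)}\big(([\delta(s,a),b])_a\big),\\
[W,b]&\to\mathsf{loop}_{\pi(s)}\big(([\delta(s,a),s])_a\big).
\end{aligned}
$$
A vertex or stub root produced in this way *copies* $s$. Agent $i$'s port at such a vertex is *wired* to the site $(i,O_i(s))$. A *test* is a term $\tau$ derived from the start symbol, together with the wiring $h$ given by its derivation. Tests are closed, and the grammar can be built in polynomial time.

**Proposition 7.** *A substitution $\theta$ belongs to $\mathrm{Sol}(E)$ iff $\theta\circ h\in R_\tau$ for every test $(\tau,h)$.*

*Proof.* Suppose $\theta\in\mathrm{Sol}(E)$. In a test, give the ports the values $\theta\circ h$. By Lemma 6, choose substitutions in the stubs so that each root has the profile of the state it copies. Each vertex then has the letter of the state it copies. Every edge leaving a vertex ends at a vertex or stub root, and copies an edge of $E^\theta$.

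We show by induction on level that if $q$ fires at a vertex or stub root, then it fires at the copied state. For stub roots this holds by construction. For a vertex, project a witnessing path to $E^\theta$, as far as the first stub root. The conditions $H_k$ transfer by induction. If the path never meets a stub, we have a witness in $E^\theta$. If it does, the current automaton state fires at that root, hence at the copied state, and we append a witness from there.

Initial states of $E_\tau$ copy initial states of $E$. So $q_\varphi$ fires at none of them, and $\theta\circ h\in R_\tau$.

For the converse, fix any $\theta$. For $n=0,\dots,m$, each state $s$ and each proper $a$, we construct a closed term $e^n_{s,a}$ with a derivation from $[\delta(s,a),b]$. The choice of $b$ is immaterial for a closed term. Call a vertex copying $s$ *$n$-equipped* if, for every proper $a$, its $a$-argument is $e^n_{s,a}$, possibly with further summands. We ensure the following.

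> $(*_n)$ In any test, under $\theta\circ h$ and arbitrary substitutions in the stubs, every $q$ of level at most $n$ that fires at $s$ in $E^\theta$ fires at every $n$-equipped vertex copying $s$.

For $n=0$, take $e^0_{s,a}=B(t)$ for any $t\in\delta(s,a)$.

For the step, let $q$ have level $n+1$ and fire at $s$. Choose a witness that is ultimately periodic in its states, enabled actions and automaton transitions. Deleting its skip steps leaves a finite or ultimately periodic path
$$s=t_0\xrightarrow{a_0}t_1\xrightarrow{a_1}t_2\cdots .$$
If this path has no steps, nothing is needed for $q$. Otherwise build a chain of $n$-equipped vertices copying $t_1,t_2,\dots$, in which the vertex for $t_{j+1}$ is an extra summand in the $a_j$-argument of the vertex for $t_j$.

For a finite path, use $\mathsf{node}$ throughout. For an infinite path, choose $1\le j<j'$ such that the path from $t_j$ has period $j'-j$. Use $\mathsf{loop}$ for $t_j$ and $\mathsf{node}$ elsewhere, and end the chain with $\mathsf{back}$ in place of $t_{j'}$. In both cases the chain is a closed term derivable from $[\delta(s,a_0),b]$. Add it as a summand to $e^n_{s,a_0}$. Doing this for all such $q$ defines the terms $e^{n+1}_{s,a}$.

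From an $(n+1)$-equipped vertex copying $s$, we can follow the witness for $q$ along its chain, using skip loops for the deleted steps. The letters agree, so the actions are enabled. All vertices visited are $n$-equipped, so the conditions $H_k$ hold by $(*_n)$. Lower levels are also covered by $(*_n)$. This proves $(*_{n+1})$.

If $\theta\notin\mathrm{Sol}(E)$, then $q_\varphi$ fires at some $s\in I$. By $(*_m)$, it fires at the initial state of the test $\tau=\mathsf{node}_{\pi(s)}((e^m_{s,a})_a)$, whatever happens in the stubs. Hence $\theta\circ h\notin R_\tau$. ∎

## 6 Complexity of Synthesis in the Symmetric Case

### A finite constraint language

Consider a term $\tau$ with an assignment $\alpha$ of values of the right sorts to its ports. The property "$\tau$ is closed and $\alpha\in R_\tau$" is MSO-definable on this labelled tree. The stubs have bounded size, so a set of states of $E_\tau$ is coded by boundedly many sets of positions. The edges are definable, and the substitutions in the stubs can be quantified existentially.

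Compute a complete deterministic bottom-up automaton $\mathcal A$ for this property, with states $Z$ and accepting states $Z_+$. Write $\mathcal A(\tau,\alpha)$ for the state it reaches. Write $\Delta_\gamma(\bar d;z_1,\dots,z_k)$ for its transition at a symbol $\gamma$ of arity $k$ with port values $\bar d$.

The language $\Gamma_{\mathcal S}$ has domain $D\sqcup 2^Z$. Its cost functions are the $c_x$, extended by 0 on $2^Z$. Its relations are the sets of values of each sort, the set $\mathit{Acc}=\{Y: Y\subseteq Z_+\}$, and, for each symbol $\gamma$,
$$C_\gamma=\{(\bar d,Y_1,\dots,Y_k,Y):\ \Delta_\gamma(\bar d;z_1,\dots,z_k)\in Y\text{ for all }z_1\in Y_1,\dots,z_k\in Y_k\}.$$
This language is finite and computable from $\mathcal S$.

**Lemma 8.** *An instance of $\Gamma_{\mathcal S}$ representing $(E,w)$ can be constructed in polynomial time.*

*Proof.* The variables are the sites and the nonterminals. Constrain each site to its sort and the start symbol to $\mathit{Acc}$. For each production $n\to\gamma(n_1,\dots,n_k)$ with ports wired to $\bar v$, impose $C_\gamma(\bar v,n_1,\dots,n_k,n)$. Add the required cost terms.

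Fix a substitution $\theta$ on the sites. For a nonterminal $n$, let $Y_n$ be the set of states $\mathcal A(\tau,\theta\circ h)$, over all derivations $(\tau,h)$ from $n$. These sets satisfy the production constraints. By induction on derivations, any sets satisfying those constraints contain them. So $\theta$ extends to a solution iff $Y_{[I,\bot]}\subseteq Z_+$. By Proposition 7, this holds iff $\theta\in\mathrm{Sol}(E)$. ∎

It remains to show that $\Gamma_{\mathcal S}$ is tractable when $\mathcal S$ is $p$-symmetric.

### From symmetry to operations

A *combiner* maps each $p$-tuple of values of a common sort to a value of that sort, and is invariant under rotation of the tuple. It is *valid* if, applied site by site, it preserves $\mathrm{Sol}(E)$ for every environment $E$.

**Lemma 9.** *If $\mathcal S$ is $p$-symmetric, some probability distribution on valid combiners satisfies (1) for every $c_x$ and every tuple of values of a common sort.*

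*Proof.* There are finitely many combiners. So there is a finite set $\mathcal E$ of environments such that any combiner preserving $\mathrm{Sol}(E)$ for all $E\in\mathcal E$ is valid.

For each $E\in\mathcal E$ and each tuple $(\theta_1,\dots,\theta_p)\in\mathrm{Sol}(E)^p$, take a copy of $E$ and map its site $v$ to $(\theta_1(v),\dots,\theta_p(v))$. Glue these copies by Lemma 4 to obtain $E^*$. Its sites are tuples of values, and each of the $p$ coordinate projections is an implementation. Rotating $(\theta_1,\dots,\theta_p)$ permutes the copies. This gives an automorphism $\sigma$ with $\sigma^p=\mathrm{id}$, which acts on sites by rotation.

For a combiner $f$, put
$$G_f(x,\bar d)=\frac1p\sum_j c_x(d_j)-c_x(f(\bar d)).$$
This is invariant under rotation of $\bar d$, and is zero if $x$ and $\bar d$ belong to different agents. We claim that for all nonnegative rational coefficients $w(x,\bar d)$, there is a valid $f$ with
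$$\sum_{x,\bar d} w(x,\bar d)\,G_f(x,\bar d)\ge0. \tag{2}$$

By averaging and scaling, we may assume that $w$ is integral and invariant under rotation. It then induces a $\sigma$-invariant weighting of $E^*$. By $p$-symmetry, there is an invariant optimal implementation $f$, and its cost is at most the average cost of the projections. On tuples of sort $(i,\ell)$ that are not sites of $E^*$, define $f$ to be $(i,\ell,\mathit{Var}_i)$, so that $G_f\ge0$ there. Then $f$ is a combiner satisfying (2). It is valid by Lemma 4 and the choice of $\mathcal E$.

In particular, valid combiners exist, which suffices if $\mathit{Rew}=\emptyset$. Otherwise apply the minimax theorem to the finite rational matrix $G_f(x,\bar d)$, with a row for each valid $f$. By (2), there is a distribution on the rows with $\mathbb E_f\, G_f(x,\bar d)\ge0$ for all $(x,\bar d)$. ∎

### Lifting to the auxiliary variables

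**Lemma 10.** *Every valid combiner $f$ extends to a cyclic operation on $D\sqcup2^Z$ that preserves all relations of $\Gamma_{\mathcal S}$, and whose new values all lie in $2^Z$.*

*Proof.* For $Y^1,\dots,Y^p\subseteq Z$, define
$$f(Y^1,\dots,Y^p)=\big\{\mathcal A(\tau,f(\alpha^1,\dots,\alpha^p)):\ \mathcal A(\tau,\alpha^j)\in Y^j\text{ for }j=1,\dots,p\big\}.$$
Here $\tau$ ranges over all terms, closed or not, and the $\alpha^j$ range over its port assignments. Rotating the $Y^j$ rotates the $\alpha^j$, so the set is unchanged. Map all remaining tuples to $\emptyset$. These mix different sorts, and do not arise when $f$ is applied to tuples of a relation of $\Gamma_{\mathcal S}$.

The sort relations are preserved by definition. For $\mathit{Acc}$, suppose that all $Y^j\subseteq Z_+$. In the definition above, $\tau$ is then closed and all $\alpha^j$ lie in $R_\tau$. Since $f$ is valid, it preserves $\mathrm{Sol}(E_\tau)$ and hence its projection $R_\tau$. So $f(Y^1,\dots,Y^p)\subseteq Z_+$.

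For $C_\gamma$, suppose that $(\bar d^j,Y^j_1,\dots,Y^j_k,Y^j)\in C_\gamma$ for each $j$. For $l=1,\dots,k$, take $z_l\in f(Y_l^1,\dots,Y_l^p)$, witnessed by $\tau_l$ and $\alpha_l^1,\dots,\alpha_l^p$. Put
$$\tau=\gamma(\tau_1,\dots,\tau_k),\qquad \alpha^j=(\bar d^j,\alpha_1^j,\dots,\alpha_k^j).$$
Then $\mathcal A(\tau,\alpha^j)\in Y^j$ for each $j$. Therefore
$$\Delta_\gamma\big(f(\bar d^1,\dots,\bar d^p);z_1,\dots,z_k\big)=\mathcal A\big(\tau,f(\alpha^1,\dots,\alpha^p)\big)\in f(Y^1,\dots,Y^p),$$
as required. ∎

*Proof of Theorem 1(1) and (3).* Suppose that $\mathcal S$ is $p$-symmetric. Extend each combiner in the distribution of Lemma 9 by Lemma 10. Inequality (1) holds on the new tuples because their images have cost 0. So $\Gamma_{\mathcal S}$ has a cyclic fractional polymorphism of arity $p$. Lemma 8 and Theorem A give the polynomial-time algorithm.

Conversely, if $\Gamma_{\mathcal S}$ has a cyclic fractional polymorphism of arity $p$, then $\mathcal S$ is $p$-symmetric by Lemmas 5 and 8. The existence of such a polymorphism is the feasibility of a finite linear program computable from $\mathcal S$ and $p$. Hence $p$-symmetry is decidable. ∎

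## 7 Negated Knowledge

Negated knowledge lets a formula assert that two observations differ, by giving them different values. This is enough to destroy the dichotomy.

**Theorem 11.** *For every language $L\in\mathrm{NP}$ there is a specification with three agents, no temporal operators and only the action $\mathbf{skip}$, for which existence of an implementation is polynomial-time Turing equivalent to $L$.*

By Ladner's theorem [Lad75], if P ≠ NP then some of these problems are neither in PTIME nor NP-complete.

*Proof.* The agents are 0, 1 and 2. Only initial states are reachable, so we discard the others.

*Isolating blocks.* Call the $\sim_0$-classes *blocks*. Two distinct blocks are *adjacent* if they contain states related by $\sim_1$ or $\sim_2$. Give agent 0 a variable $c$, and put
$$\mathit{esc}=\big(c\wedge\neg K_0(K_1c\wedge K_2c)\big)\vee\big(\neg c\wedge\neg K_0(K_1\neg c\wedge K_2\neg c)\big).$$
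This holds in a block iff an adjacent block has the opposite value of $c$. It fails in every isolated block. A 2-colouring of a spanning forest makes it true in all other blocks simultaneously.

Our formula is $\mathit{esc}\vee K_0\chi$, where $\chi$ uses only variables of agent 1. An isolated block is closed under all three relations. So an implementation exists iff, in each isolated block separately, $\chi$ can be made true throughout.

*Reading a block as a graph.* The elements of the graph are the $\sim_1$-classes, labelled by propositions local to agent 1. For $e\in\{h,v\}$, there is an $e$-edge from $u$ to $u'$ if a state of $u$ satisfying $\mathit{out}_e$ is $\sim_2$-related to a state of $u'$ satisfying $\mathit{in}_e$. The modal operator for these edges is
$$\Box_e\psi=K_1(\mathit{out}_e\Rightarrow K_2(\mathit{in}_e\Rightarrow\psi)).$$
Exchanging $\mathit{in}_e$ and $\mathit{out}_e$ gives the converse operator, and $K_0$ quantifies over all elements. Every nonempty finite labelled graph with two edge relations arises in this way, using one state per element and two per edge.

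*Recognizing grids.* Give agent 1 a marking variable $m$. The four *directions* are $h$, $v$ and their converses. Let $\mathit{defect}$ be the disjunction of the following conditions, all expressible with the operators above.

1. In some direction, an element has both a marked and an unmarked successor.
2. For $e=h$ or $e=v$, some element is marked and every marked element has a marked $e$-successor.
3. For a horizontal direction $e$ and a vertical direction $e'$, some element satisfies $\Diamond_e\Box_{e'}m\wedge\Diamond_{e'}\Box_e\neg m$.
4. Some but not all elements are marked, and the marked set is closed under all directions.

No marking of a rectangular grid satisfies $\mathit{defect}$. Conversely, suppose that no marking of a graph satisfies it. By 1 the directions are partial functions, and by 2 the relations $h$ and $v$ are acyclic. By 3, any horizontal step and vertical step from the same element complete to a square. Hence a vertical direction that is defined somewhere on a maximal $h$-path maps it isomorphically onto a maximal $h$-path. By 4 and acyclicity, these paths form a single stack. So the graph is a rectangular grid.

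*Encoding $L$.* Choose a nondeterministic one-tape machine for $L$ that, on every branch for an input of length $n$, takes exactly $t(n)$ steps and visits exactly the first $s(n)$ cells. A standard clocked simulation achieves this with $s$ and $t$ polynomially bounded and computable in time polynomial in $n$.

Let $\mathit{tab}$ say that the labels of the bottom row spell an input word followed by blanks, and that further variables of agent 1 describe an accepting computation on that word. Each row holds one configuration, the head stays within the grid, and the halting configuration is repeated up to the top row. These are the usual local tableau conditions. Put $\chi=\mathit{defect}\vee\mathit{tab}$.

If the graph is not a grid, $\chi$ can be made true. On a grid, it can be made true iff the bottom row encodes a word $z\in L$, the width is at least $s(|z|)$, and the height exceeds $t(|z|)$. So existence of an implementation is decided with at most one query to $L$ per isolated block. Conversely, $L$ reduces to it by building a sufficiently large grid. ∎

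## 8 Related Work

The closest work is [HM16], from which we take the model, the complexity measure and the aim of maximizing sound local propositions. That paper proves NP-hardness for one fixed knowledge-based program, and determines which of its approximation schemes are tractable for all specifications. Hardness of memoryless synthesis under partial observation is also known for particular objectives; see, for example, [CCHRS11]. Knapp, Mühlberger and Reus [KMR23] give a constructive interpretation of knowledge-based programs that yields sound bounds but may leave a program undecided. We know of no earlier classification of all fixed specifications in this model, even for LTL.

The pairing of a dichotomy for a monotone fragment with its failure beyond that fragment follows Feder and Vardi [FV98]. Their logic MMSNP forbids finitely many finite patterns, whereas a positive temporal formula in general forbids infinitely many, including cycles of unbounded length.

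Constraints described by word automata are studied in [BGKW26], which proves a Boolean dichotomy, and in [Kal26], which treats languages with few subpowers. In both, the constraints of an instance are listed. Here they are generated by a grammar and have tree-shaped scopes.

Several ingredients have known sources. Lemma 6 uses the relaxation to perfect information and perfect recall that underlies module checking [KVW01] and one of the tractable schemes of [HM16]. We use it to complete tests, and Proposition 7 shows that no precision is lost. The environment $E^*$ is a form of the indicator problem [JCG97]. Lemma 10 is related to the classical fact that linear identities pass from an algebra to its algebra of subsets [Gau57]. The link between cyclic polymorphisms and invariant solutions of ordinary constraint problems appears, for example, in [KTV23].

## 9 Conclusion

For a fixed positive specification, under the observational semantics and with explicit environments, exact synthesis is either polynomial or NP-hard. A single finite environment that forces a symmetry of large prime order to be broken certifies hardness. The absence of such an environment is decidable and yields an algorithm.

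The polynomial depends on the specification, and the construction uses automata and constraint solvers that we do not claim to be practical. Finding small constraint languages for common specifications would be a first step towards an implementation.

Two classification questions remain open. The hardness proof does not need path quantifiers to be universal, but Proposition 7 does, so we have no dichotomy for full CTL\* with positive knowledge. Also, Theorem 11 places template variables inside knowledge operators, so it does not settle the case of knowledge-based programs whose tests refer only to the environment.
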